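# The Memory–Round Tradeoff of Distributed Unlearning for Smooth Non-Convex Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that may have to remove users from a federated model can store information during training, or it can repair the model later by contacting the remaining users. We determine the worst-case tradeoff between these two resources. The losses are smooth and possibly non-convex, the users report stochastic gradients of bounded variance, and the unlearned model must have a small mean-square gradient on the retained loss. Let $R$ be the order of the number of minibatch steps needed to retrain, and suppose that any one group of $k$ out of $U$ users may be removed, with $k$ fixed. Assume that the model dimension exceeds $R+U$ by a logarithmic factor. If the repair may use $\bar r=o(R)$ minibatch steps, then the least possible memory is $(1+o(1))\log_2(R/\sqrt{\bar r+1})$ bits per parameter and per removable group. Server-side unlearning therefore needs about $\log_2R$ such bits, and every scheme that is asymptotically faster than retraining needs, to leading order, at least half as many. The converse allows arbitrary joint encoding, even by a server that knows all the losses. It is attained by storing one quantized checkpoint per group. When training broadcasts one model per round, the training cost of this scheme is also optimal up to a constant factor.

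**Index Terms.** Machine unlearning, federated learning, lossy compression, non-convex optimization, oracle complexity.

## I. Introduction

In federated learning, a server trains a model from gradients supplied by remote users [2]. A user may later withdraw its data or turn out to be malicious. The server must then produce a model suited to the remaining users, preferably without training again. Many methods prepare for this by keeping past updates or checkpoints [3]–[6], at a substantial cost in storage.

Lang, Helvits and Shlezinger [1] treated this cost as a lossy compression problem. Their scheme, MEDU, subsamples, thresholds and quantizes the update history. Under their assumptions, the unlearned model stays at a bounded distance from the train-from-scratch model, though the bound does not vanish. Their experiments on neural networks show a loss in accuracy, most of which is recovered by a few further rounds with the remaining users. This raises a basic question: *how many bits must the server keep, and how many of them can be replaced by recovery rounds?*

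Existing theory addresses each resource separately. For convex losses, Sekhari et al. [7] give schemes whose storage does not grow with the dataset. Memory lower bounds are known for hypothesis classes and for specified learners, when the retained data cannot be revisited [8]–[10]. Regehr, Kamath and Lowy [11] obtain near-optimal statistical rates for strongly convex losses. They list both non-convex losses and explicit storage or computation constraints as open directions.

On the optimization side, the cost of finding a stationary point from scratch is known up to constants [12]–[14]. These lower bounds assume that the algorithm starts with no information about the loss. Memory–query tradeoffs such as [15] restrict the working memory of such an algorithm. In unlearning, the memory is written *after* the server has studied the losses, so these results do not apply.

We answer the question for smooth non-convex losses in high dimension. Let $N=\binom Uk$ be the number of removable groups, with $k$ fixed. Retraining takes order $R$ minibatch steps, and recovery is allowed $\bar r$ steps. Accuracy is measured by the mean-square gradient of the retained loss, and all bounds are worst-case. Our contributions are as follows.

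- **Optimal memory.** For $\bar r=o(R)$, the least memory per parameter and per group is $(1+o(1))\log_2(R/\sqrt{\bar r+1})$. For $\bar r+1\le R/(\log_2R)^3$, our bounds differ by only $O(\log\log R)$ bits.
- **A threshold at one half.** With at most $(\frac12-\eta)\log_2R$ bits per parameter and per group, for fixed $\eta>0$, recovery costs a constant fraction of retraining. Above the threshold, each further bit divides the number of steps by four, up to an overall polylogarithmic factor.
- **Optimal training cost.** If one model is broadcast per training round, recovery in $o(R)$ steps requires order $N$ times the cost of ordinary training, even with unlimited memory.
- **A lower bound that withstands stored information.** We construct losses on which each part of the solution must either be read from memory or be earned through a long sequence of queries.

Section II gives the model, and Section III presents the scheme. Section IV states and discusses the results, and Section V concludes. The proofs of the theorems are in the Appendix.

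Throughout, $\|\cdot\|$ is the Euclidean norm, and a function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $C,c$ denote positive absolute constants that may change between occurrences. Subscripted constants stay fixed.

## II. System Model

Table I lists the main symbols.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $U,\ k,\ N=\binom Uk$ | users, group size, number of removable groups |
| $M$ | number of model parameters |
| $L,\ \Gamma,\ \sigma^2,\ \varepsilon$ | smoothness, initial gap, gradient variance, accuracy |
| $R,\ Q$ | order of the retraining steps, and of the rounds per step |
| $T,\ r,\ \bar r=r/Q$ | training rounds, recovery rounds, recovery steps |
| $B,\ b=B/(NM)$ | stored bits, in total and per parameter per group |

### A. Distributed Learning

User $u\in[U]$ has a loss $\mathcal L_u:\mathbb R^M\to\mathbb R$. The initial model is the origin. For a group $S\subset[U]$ of size $k$, the retained loss is
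$$
\mathcal L_{-S}=\frac1{U-k}\sum_{u\notin S}\mathcal L_u .
$$
An instance is *admissible* if the following hold.

- **AS1.** Every $\mathcal L_u$ is $L$-smooth.
- **AS2.** For every group $S$, we have $\mathcal L_{-S}(0)-\inf\mathcal L_{-S}\le\Gamma$.
- **AS3.** Queried at $w$, user $u$ returns a vector $G$ with $\mathbb EG=\nabla\mathcal L_u(w)$ and $\mathbb E\|G-\nabla\mathcal L_u(w)\|^2\le\sigma^2$. Each query uses fresh randomness.

Exact gradients are the case $\sigma=0$. For a target accuracy $\varepsilon$, set
$$
R=\frac{L\Gamma}{\varepsilon^2},\qquad Q=\max\Big\{1,\frac{\sigma^2}{U\varepsilon^2}\Big\}. \tag{1}
$$
Minibatch stochastic gradient descent reaches mean-square gradient $\varepsilon^2$ in $O(R)$ steps of $O(Q)$ rounds each [14].

### B. Distributed Unlearning

**Definition II.1.** A $(T,B,r)$-scheme has three phases.

1. *Training.* In each of $T$ rounds, the server broadcasts one point and receives a stochastic gradient from every user.
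2. *Storage.* The server encodes everything it has seen into $B$ bits and discards the rest.
3. *Recovery.* A group $S$ is announced. In each of $r$ rounds, the server queries every retained user, possibly at different points. It then outputs $\hat w_S$.

All choices may be arbitrary measurable functions of the available information and of a free random seed, which is independent of the instance. The scheme is *$\varepsilon$-accurate* if, for every admissible instance and every group $S$,
$$
\mathbb E\|\nabla\mathcal L_{-S}(\hat w_S)\|^2\le\varepsilon^2. \tag{2}
$$

Server-side unlearning, including the compressed scheme analyzed in [1], is the case $r=0$. We write $b^\star(r)$ for the least $b=B/(NM)$ among $\varepsilon$-accurate schemes with $r$ recovery rounds and any $T$.

Criterion (2) asks only for utility. Suppose a scheme comes within root-mean-square distance $\varepsilon/L$ of a train-from-scratch model that satisfies (2). Then it is $2\varepsilon$-accurate, so our lower bounds also apply to the proximity criterion of [1].

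## III. Unlearning From One Quantized Checkpoint

Quantizing a trained model and fine-tuning it is not enough by itself. The model may be near a saddle point, from which the quantization error starts a long descent. We therefore quantize periodically *during* training and store a randomly chosen checkpoint. This combines dithered quantization [16], used in subtractive form in [1], with the random-iterate argument of [14].

Rescale the model and the losses so that $L=\varepsilon=1$. The gap in AS2 then equals $R$. Define
$$
n_{\rm b}=\lceil8Q\rceil,\qquad n_{\rm e}=1+\lfloor r/n_{\rm b}\rfloor,\qquad P=\lceil32R/n_{\rm e}\rceil,\qquad \lambda=\sqrt{n_{\rm e}/(8M)},
$$
and
$$
f_S(w)=\mathcal L_{-S}(w)+\tfrac14\sqrt{1+\|w\|^2}.
$$
A *step* queries the retained users at $w$ for $n_{\rm b}$ rounds and averages their answers. It adds the gradient of the penalty to obtain $G$, and sets $w\leftarrow w-G/2$.

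### A. Encoder

An *epoch* consists of three operations.

- **E1. Reset.** If $\|w\|>4R+1$, set $w\leftarrow0$.
- **E2. Quantization.** Add a fresh dither, uniform on $(-\lambda/2,\lambda/2)^M$, and round to the nearest point of $\lambda\mathbb Z^M$.
- **E3. Descent.** Take $n_{\rm e}$ steps.

For each group $S$, the server draws an epoch index uniformly from $[P]$. Starting at the origin, it runs epochs on $f_S$ until it has completed E2 in the chosen epoch. It stores the resulting lattice point.

### B. Decoder

On request $S$, the server loads the corresponding lattice point and erases the others. It draws $i$ uniformly from $\{0,\dots,n_{\rm e}-1\}$, takes $i$ steps, and outputs the result.

## IV. Theoretical Evaluation

### A. Assumptions

We use two conditions on the parameters. The second is needed only for the lower bounds.

- **AS4.** $1\le k\le U/2$ and $R\ge4$.
- **AS5.** $M\ge(R+U)\log_2(NRQ)$.

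### B. Achievability

**Theorem IV.1.** Under AS1–AS4, the scheme of Section III is $\varepsilon$-accurate and uses $T\le288NRQ$ training rounds. If $\bar r+1\le300R$, it has
$$
b\le\log_2\frac R{\sqrt{\bar r+1}}+9. \tag{3}
$$
Otherwise it has $B=T=0$. Its output has exactly the law of a uniformly chosen iterate of $P$ epochs run from scratch with the retained users alone.

*Proof.* See Appendix A. ∎

In particular, the law of the output does not depend on anything the removed users sent.

### C. Converse Bounds

Our main result shows that no method of compression improves substantially on (3).

**Theorem IV.2.** Assume AS1–AS5, and suppose that $\gamma:=k(\bar r+1)/R\le1$. Every $\varepsilon$-accurate scheme satisfies
$$
\boxed{\,b\ \ge\ \big(1-C\gamma^{1/3}\big)\log_2\frac{R}{k\sqrt{\bar r+1}}\ -\ C\log_2\log_2R.\,} \tag{4}
$$
This holds for every $T$, and even if the encoder is given all the losses.

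**Theorem IV.3.** Under AS1–AS5, every $\varepsilon$-accurate scheme satisfies, for every $B$,
$$
\frac{T/N+r}{Q}+1\ \ge\ \frac{cR}{k}. \tag{5}
$$

*Proof of both theorems.* See Appendices B–D. ∎

In the hard instances, the users' losses differ only by linear terms. The origin is a global minimizer of their average, so the server already has an optimal trained model for free.

The construction has two parts. The first is a *lock*, which modifies the hidden chain of Carmon et al. [12]. In their chain, a link is activated by the preceding link alone, so a weak hint can restart the search far along the chain. We pass the links through a smoothed maximum of prefix sums. Skipping a stretch then requires information about a constant fraction of its links.

The second part is a *labyrinth* of nested random convex sets. Each set determines a few more digits of the solution, and the direction to it is revealed only when a lock has been opened. All locks reuse one small group of coordinates. Opening a lock from memory costs more bits than the digits it protects, while opening it by queries takes many rounds.

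Hiding a descent path in a landscape without other stationary points goes back to Vavasis [17]. The random concealment of the newest link is due to Arjevani et al. [13]. Taking a union bound over stored strings is standard in the study of computation with advice.

### D. Asymptotic Regime

**Corollary IV.1.** Fix $k$, and let $R\to\infty$ with AS1–AS5 in force.

1. If $r=o(RQ)$, then
$$
b^\star(r)=(1+o(1))\log_2\frac R{\sqrt{\bar r+1}}.
$$
If $\bar r+1\le R/(\log_2R)^3$, the additive error is $O(\log\log R)$. In particular, $b^\star(0)=\log_2R+O(\log\log R)$.
2. Fix $\eta\in(0,\frac12)$. For large $R$, every $\varepsilon$-accurate scheme with $b\le(\frac12-\eta)\log_2R$ has $r\ge c\eta^3RQ/k$.
3. With a budget $b$, the least possible $\bar r+1$ equals $\min\{R,\,1+R^24^{-b}\}$, up to a factor polylogarithmic in $R$.

*Proof.* When $\gamma\le1$, the leading logarithm in (4) is at least $\frac12\log_2(R/k)$. Part 1 now follows by comparing (3) and (4).

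For part 2, the case $\gamma>1$ is immediate. Otherwise, $C\gamma^{1/3}\le\eta$ would give $b\ge\frac{1-\eta}2\log_2(R/k)-C\log_2\log_2R$, which is impossible for large $R$. Hence $\gamma\ge(\eta/C)^3$.

For part 3, Theorem IV.1 gives the upper bound. For the lower bound, either $\bar r+1>R/(\log_2R)^3$, or the additive estimate in part 1 applies. ∎

### E. Discussion

If $\bar r=R^a$ with $0\le a<1$, the optimal memory is $(1-a/2+o(1))\log_2R$ bits per parameter and per group. As $a$ approaches one, this tends to half the server-side value. Yet no memory is needed once $\bar r\ge300R$. Recovery rounds thus replace the first half of the memory gradually, and they replace the second half only at the cost of retraining.

For single-user removal, the uncompressed history considered in [1] contains $UM$ numbers per round. The optimal server-side memory is about $UM\log_2R$ bits in total. However, Theorem IV.3 shows that, for large $U$, the history of an ordinary run of $O(RQ)$ rounds is insufficient in the worst case, whether compressed or not. This is consistent with [1], whose guarantee is a bounded error under additional assumptions.

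The results have the following limits.

- They are worst-case statements for gradient access. Structured losses, or access to raw data, may permit less memory.
- They concern a single removal request.
- The scheme uses all retained users in recovery. The converse also covers fewer users, and it covers local steps if each is counted as a round.
- The bounds match for fixed $k$. We do not determine the exact memory when $r$ is a constant fraction of $RQ$.

## V. Conclusions

We characterized the memory needed to unlearn a fixed-size group from a high-dimensional model with smooth non-convex losses, under a mean-square gradient criterion. Whenever recovery is asymptotically cheaper than retraining, one quantized checkpoint per removable group is optimal to leading order. Such recovery saves at most half of the memory needed for server-side unlearning.

## Appendix

### A. Proof of Theorem IV.1

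Consider all $P$ epochs for a fixed $S$. The function $f_S$ is $2$-smooth, and $f_S(0)-\inf f_S\le R$. We bound the effect of each operation.

- If $\|w\|>4R+1$, then $f_S(w)\ge\mathcal L_{-S}(0)-R+\|w\|/4\ge f_S(0)$. So E1 never increases $f_S$.
- The error in E2 has mean zero and second moment at most $M\lambda^2/4=n_{\rm e}/32$. By smoothness, E2 increases $\mathbb Ef_S$ by at most $n_{\rm e}/32$.
- The estimate $G$ has variance at most $2Q/n_{\rm b}\le1/4$. A step from $w$ therefore changes $f_S$ by at most $-\frac14\|\nabla f_S(w)\|^2+\frac1{16}$ in expectation.

Let $\hat w$ be uniform among the $Pn_{\rm e}$ points from which steps are taken. Summing these bounds gives
$$
\mathbb E\|\nabla f_S(\hat w)\|^2\le\frac{4R}{Pn_{\rm e}}+\frac18+\frac14\le\frac12 .
$$
The gradient of the penalty has norm at most $1/4$, and $2^{-1/2}+1/4<1$. Hence $\hat w$ satisfies (2). The decoder's output has the law of $\hat w$.

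Recovery uses at most $(n_{\rm e}-1)n_{\rm b}\le r$ rounds. Since $n_{\rm b}\le9Q$, training uses at most $(P-1)n_{\rm e}n_{\rm b}\le288RQ$ rounds per group. If $\bar r+1>300R$, then $n_{\rm e}\ge\bar r/9\ge32R$. In that case $P=1$ and the checkpoint is the origin, so $B=T=0$.

Otherwise, the lattice cell of the stored point lies in the ball of radius $4R+1+\frac32\lambda\sqrt M$. The unit ball has volume at most $(2\pi e/M)^{M/2}$. Using $n_{\rm e}\ge(\bar r+1)/10$, $R\ge4$ and $\bar r+1\le300R$, the number of possible points is at most
$$
\left[\sqrt{2\pi e}\left(\frac{4R+1}{\sqrt{n_{\rm e}/8}}+\frac32\right)\right]^M\le\left(\frac{256R}{\sqrt{\bar r+1}}\right)^M .
$$
Taking logarithms and rounding up proves (3). ∎

### B. The Hard Function

Let $\chi(t)=0$ for $t\le0$, $\chi(t)=\sin^2(\pi t/2)$ on $[0,1]$, and $\chi(t)=1$ for $t\ge1$. Its derivative is Lipschitz and satisfies
$$
\chi'=\pi\sqrt{\chi(1-\chi)}\le\pi/2. \tag{B.1}
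$$

#### 1) Locks

Let $e_1,\dots,e_n$ be orthonormal in $\mathbb R^D$. For $x\in\mathbb R^D$, put $\xi_0=1$ and $\xi_i=\langle e_i,x\rangle$. Let $\phi(t)=2+16\chi((t+2)/4)$. Then $2\le\phi\le18$, $\phi'\ge0$, and $\phi'\ge4$ on $[-1,1]$. Define the scores
$$
s_i=\chi(2\xi_{i-1}-1)\phi(\xi_i)-1,\qquad \hat s_i=18\chi(2\xi_{i-1}-1)-1,
$$
so that $-1\le s_i\le\hat s_i\le17$. For $0\le i\le n$ and a radius $\rho\ge\sqrt n$, set
$$
H_i(s)=\max_{1\ge g_1\ge\dots\ge g_i\ge0}\ \sum_{t\le i}\big(g_ts_t-\tfrac12g_t^2\big),\qquad
h^{(i)}(x)=\big(1-\chi(\|x\|/\rho-1)\big)H_i(s).
$$
The *lock* is $h=h^{(n)}$. Its *reach* $\tau(x)$ is $0$ if $\|x\|>2\rho$. Otherwise it is the largest $i\in\{0,\dots,n\}$ that maximizes $\sum_{t\le i}\hat s_t$.

**Lemma B.1.** There are absolute constants $C_1,C_2$ such that the following hold with $\rho=(2C_1+1)\sqrt n$.

(a) We have $0\le h\le17n$ and $\|\nabla h\|\le C_1\sqrt n$, and $h$ is $C_1$-smooth.

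(b) If $h(x)<n/2$ and $\mu\in[\frac12,2]$, then $\|x-\mu\nabla h(x)\|\ge1$.

(c) Let $\tau=\tau(x)$. Then $h=h^{(\tau)}$ near $x$, and $h(x)\le17\tau$. If $\tau\ge1$, the value and gradient of $h-h^{(\tau-1)}$ at $x$ are bounded by $C$. If $\tau\le i+1\le n$, then $\tau$ can be computed from $x,e_1,\dots,e_i$.

(d) If $i\ge0$ and $a:=\tau(x)-1-i\ge1$, then
$$
\|x\|\le2\rho\quad\text{and}\quad\sum_{t=i+1}^{i+a}\xi_t^2\ge\frac a{144}. \tag{B.2}
$$

(e) Suppose the frame is uniformly random and $D\ge C_2n$. For fixed $x$, $i\ge0$ and $1\le a\le n-i$, the probability of (B.2), given $e_1,\dots,e_i$, is at most $\exp(-aD/(C_2n))$.

*Proof.* (a) The maximizer $g$ is the Euclidean projection of $s$ onto the convex constraint set. It equals $\nabla H_n(s)$ and is $1$-Lipschitz in $s$. Clearly $0\le H_n\le17n$.

The Jacobian $\mathsf J(\xi)$ of $s$ is bidiagonal. Its entries are bounded, and each is a Lipschitz function of two adjacent coordinates. Thus $\|\mathsf J^\top g\|\le C\sqrt n$. Since $\|g'\|_\infty\le1$, we also have
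$$
\|\mathsf J(\xi)^\top g-\mathsf J(\xi')^\top g'\|\le C\|g-g'\|+\|(\mathsf J(\xi)-\mathsf J(\xi'))^\top g'\|\le C\|\xi-\xi'\|.
$$
The cutoff has gradient $O(1/\rho)$ and smoothness $O(1/\rho^2)$. The product rule gives (a), with $C_1$ independent of $\rho\ge\sqrt n$.

(b) For $\|x\|\ge\rho$, this follows from (a). Let $\|x\|<\rho$. If all $\xi_i\ge1$, then all $s_i\ge1$ and $h(x)\ge n/2$. So there is a first $i$ with $\xi_i<1$, and $s_1,\dots,s_i\ge1$.

Raising $g_1,\dots,g_i$ to $1$ preserves feasibility and does not increase the distance to $s$. Hence $g_i=1$. Every score is nondecreasing in $\xi_i$, so $\langle e_i,\nabla h\rangle\ge\phi'(\xi_i)$. It follows that
$$
\langle e_i,x-\mu\nabla h\rangle\le\xi_i-\phi'(\xi_i)/2\le-1,
$$
both when $\xi_i<-1$ and when $\xi_i\in[-1,1)$.

(c) The case $\|x\|>2\rho$ is immediate. Otherwise, for every $j>\tau$,
$$
\sum_{t=\tau+1}^js_t\le\sum_{t=\tau+1}^j\hat s_t<0,
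$$
and these strict inequalities persist near $x$. With $g_{n+1}=0$, summation by parts gives
$$
\sum_{t>\tau}g_ts_t=\sum_{j>\tau}(g_j-g_{j+1})\sum_{t=\tau+1}^js_t\le0 .
$$
The maximizer therefore vanishes beyond $\tau$, which proves the first two claims.

Next, $H_{\tau-1}(s)=H_\tau(s_1,\dots,s_{\tau-1},-1)$, and the maximizer on the right has last coordinate zero. Replacing $s_\tau$ by $-1$ changes the value and the maximizer by at most $18$ each. The Jacobian and the gradient of the cutoff are bounded, so the third claim follows. The last claim holds because $\hat s_1,\dots,\hat s_{i+1}$ depend only on $\xi_0,\dots,\xi_i$.

(d) By the definition of $\tau$, we have $\|x\|\le2\rho$, $\hat s_\tau\ge0$ and $\sum_{t=i+1}^\tau\hat s_t\ge0$. The second fact gives $\xi_{\tau-1}>1/2$. The third shows that at least $(a+1)/18$ of $\xi_i,\dots,\xi_{\tau-1}$ exceed $1/2$. So at least $\max\{1,(a+1)/18-1\}\ge a/36$ of $\xi_{i+1},\dots,\xi_{i+a}$ exceed $1/2$.

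(e) Let $Z$ be the squared norm of the projection of a unit vector of $\mathbb R^d$ onto a uniformly random $a$-dimensional subspace, with $a<d$. By [18, Lemma 2.2], for $\kappa>1$,
$$
\Pr[Z\ge\kappa a/d]\le\exp\big(\tfrac a2(1-\kappa+\ln\kappa)\big).
$$
For $\kappa\ge6$, this is at most $e^{-a\kappa/4}$. Apply it in the orthogonal complement of $e_1,\dots,e_i$, with $d=D-i\ge D/2$ and $\kappa=d/(576\rho^2)$. Choosing $C_2$ large proves the claim. ∎

#### 2) Nested sets

Fix parameters $1\le\nu\le\Delta\le R$. We assume that $\Delta$ exceeds a sufficiently large absolute constant $\Delta_0$. Put
$$
\ell=\lceil\log_2\Delta\rceil,\qquad m=\ell^3,\qquad p=\Big\lfloor\frac{(1-2/\ell)M}{m}\Big\rfloor,\qquad D=M-U-mp .
$$
AS5 gives $U\le M/\ell$ and $M\ge\Delta$. Hence $D\ge M/\ell$ and $mp\ge(1-3/\ell)M$.

Let $a_*=\lceil600\ell^9\sqrt\nu\rceil$, and let $\Lambda$ be the largest integer with $ma_*\ell^\Lambda\le\Delta$. Then $1\le\Lambda\le\ell$. Define
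$$
a_i=a_*\ell^{\Lambda-i}\ \ (0\le i\le\Lambda),\qquad J=m\Lambda,\qquad q=\lfloor\min\{\nu,\Delta/J\}\rfloor\ge1,\qquad\theta=p\ln(\ell-3).
$$
There are $J$ *stages*, arranged in $\Lambda$ *levels*. For stage $j=(i-1)m+t$, with level $i\in[\Lambda]$ and $t\in[m]$, set
$$
q_j=q+a_{i-1},\qquad n_j=70q_j,\qquad \omega_j=\sqrt{n_j}.
$$
Also set $n_0=n_1$ and $\omega_0=\omega_1$. The sequence $n_j$ is nonincreasing, and
$$
\sum_jq_j\le3\Delta,\qquad 2m\omega_j\le a_i/\ell,\qquad D\ge C_2n_j,\qquad D\ge70C_2\theta. \tag{B.3}
$$
The first inequality follows from $Jq\le\Delta$ and $ma_0\le\Delta$. The second is equivalent to $a_i^2\ge280\ell^8(q+\ell a_i)$, which holds because $a_i\ge600\ell^9\sqrt q$. The last two follow from $n_j\le140\Delta/\ell^3$, $\theta\le M\ln\ell/\ell^3$ and $D\ge M/\ell$.

The number of bits per parameter hidden by the construction is
$$
I:=\frac{J\theta}{M\ln2}=\frac{mp}M\Lambda\log_2(\ell-3).
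$$
By the choice of $\Lambda$, together with $\Lambda\le\ell$ and $mp/M\ge1-3/\ell$,
$$
\log_2\frac\Delta{\sqrt\nu}-C\log_2\ell\ \le\ I\ \le\ \log_2\frac\Delta{\sqrt\nu}. \tag{B.4}
$$

We now define sets $\mathcal K_0,\dots,\mathcal K_J\subset(\mathbb R^p)^m$, each a product of $m$ closed balls. All balls of $\mathcal K_0$ have center $0$ and radius $a_0$. At stage $j=(i-1)m+t$, we obtain $\mathcal K_j$ from $\mathcal K_{j-1}$ as follows.

- Every ball except the $t$-th keeps its center, and its radius decreases by $2\omega_j$.
- The $t$-th ball gets radius $a_i+2(m-t)\omega_j$. Its center moves by an independent vector $v_j$, uniform in the ball of radius $a_{i-1}-a_i-2m\omega_j$ in $\mathbb R^p$.

At the end of level $i$, all radii equal $a_i$. Write $d_j(y)=\operatorname{dist}(y,\mathcal K_j)$.

**Lemma B.2.** For $1\le j\le J$:

(a) If $d_j(y)\le2\omega_j$, then $y\in\mathcal K_{j-1}$.

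(b) If $d_{j-1}(y)\le2\omega_{j-1}$, then $d_j(y)\le n_j/8$.

(c) For fixed $y$, we have $\Pr[d_j(y)\le2\omega_j\mid v_1,\dots,v_{j-1}]\le e^{-\theta}$.

*Proof.* (a) This is clear in the blocks whose centers do not move. In block $t$, the old radius is $a_{i-1}-2(t-1)\omega_j$. This equals the largest displacement plus the new radius plus $2\omega_j$.

(b) Every point of $\mathcal K_{j-1}$ is within $2a_{i-1}+2m\omega_j$ of $\mathcal K_j$. By (B.3), both $2m\omega_j$ and $2\omega_{j-1}$ are at most $a_{i-1}/\ell$. Hence $d_j(y)\le3a_{i-1}\le n_j/8$.

(c) The new center must lie within $a^+=a_i+2m\omega_j\le(1+1/\ell)a_i$ of block $t$ of $y$. Comparing volumes bounds the probability by $\big(a^+/(a_{i-1}-a^+)\big)^p\le(\ell-3)^{-p}$. ∎

#### 3) The labyrinth

For each stage $j$, draw an independent uniformly random orthonormal frame $e_{j,1},\dots,e_{j,n_j}$ in $\mathbb R^D$. Let $h_j$ be its lock and $\tau_j$ its reach. Put $\beta_j=19\sum_{1\le t<j}n_t$, and define
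$$
\begin{aligned}
o_j(x)&=\chi\big(4h_j(x)/n_j-1\big), &&1\le j\le J,\\
E_j(x,y)&=-\beta_j-h_j(x)-o_j(x)\big(n_j/8-d_j(y)\big), &&1\le j\le J,\\
\varphi_j(y)&=1-\chi\big(d_j(y)/\omega_j-1\big), &&0\le j\le J.
\end{aligned}
$$
The factor $o_j$ switches on a pull toward $\mathcal K_j$ when lock $j$ opens. Set $E_0=0$, $E_{J+1}=-\beta_{J+1}$ and $\varphi_{J+1}=0$. The labyrinth $F$ and a deterministic background $f_0$ are
$$
F=\sum_{j=1}^{J+1}(\varphi_{j-1}-\varphi_j)E_j,\qquad f_0(x,y)=\tfrac12\|x\|^2+\tfrac12d_0(y)^2 .
$$

**Lemma B.3.** The function $F$ is $C$-smooth, with $-4000\Delta\le F\le0$ and $\|\nabla F\|\le C\sqrt\Delta$. Moreover, with $\varepsilon_0=1/(2C_1+3)$,
$$
\|\nabla(f_0+F)(x,y)\|\le\varepsilon_0\quad\Longrightarrow\quad d_J(y)\le2\omega_J. \tag{B.5}
$$

*Proof.* **Range and smoothness.** By Lemma B.2(a), the closed shells $\{\omega_j\le d_j\le2\omega_j\}$ are disjoint. Near shell $j$,
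$$
F=(1-\varphi_j)E_j+\varphi_jE_{j+1}. \tag{B.6}
$$
Away from the shells, $F$ locally equals a single $E_j$.

For $1\le j\le J$, Lemma B.2(b) gives $\omega_j\le d_j\le n_j/8$ on the support of the weight of $E_j$. On that support, $-\beta_j-18n_j\le E_j\le-\beta_j$. The range of $F$ follows, since $\beta_{J+1}\le19\cdot70\cdot3\Delta$. On shell $j$, we also get $0\le E_j-E_{j+1}\le37n_j$, and $E_j-E_{j+1}\ge n_j$ if $j\ge1$.

Outside a closed convex set, the distance $d$ to it has a unit gradient with local Lipschitz constant $O(1/d)$. Together with Lemma B.1(a), this shows that $o_j$ and $\varphi_j$ have gradient $O(n_j^{-1/2})$ and smoothness $O(1/n_j)$. Wherever it is used, $E_j$ therefore has gradient $O(\sqrt{n_j})$ and local smoothness $O(1)$. The product rule applied to $E_j+\varphi_j(E_{j+1}-E_j)$ gives the stated bounds locally, and hence globally.

**Stationary points.** Suppose that the gradient has norm at most $\varepsilon_0$ but $d_J(y)>2\omega_J$. Let $j$ be the least index with $d_j(y)>\omega_j$, and write $\varphi=\varphi_j(y)$. The gradient of $F$ at this point is that of (B.6). By (B.1),
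$$
\nabla_y(f_0+F)=d_0\nabla d_0+\Big[(1-\varphi)o_j+\frac{\pi\sqrt{\varphi(1-\varphi)}}{\omega_j}(E_j-E_{j+1})\Big]\nabla d_j+\varphi\,o_{j+1}\nabla d_{j+1}. \tag{B.7}
$$
Here $o_0=o_{J+1}=0$, and terms with a zero coefficient are omitted. All coefficients are nonnegative.

The unit vectors in (B.7) have nonnegative inner products. To see this, let $i<i'$ and let $y'$ be the projection of $y$ onto $\mathcal K_{i'}\subset\mathcal K_i$. Convexity gives $\langle\nabla d_i(y),y-y'\rangle\ge d_i(y)\ge0$, and $\nabla d_{i'}(y)$ points along $y-y'$. Consequently, every coefficient in (B.7) is at most $\varepsilon_0$.

This excludes $j=0$, where $d_0>\omega_0\ge1$. For $j\ge1$, it gives $\pi\sqrt{n_j\varphi(1-\varphi)}\le\varepsilon_0$, so $\min\{\varphi,1-\varphi\}\le\varepsilon_0/n_j$. Let $j'\in\{j,j+1\}$ be the index with the larger weight in (B.6). We have $j'\le J$, because $\varphi_J(y)=0$.

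For every stage $t\le J$ with positive weight, $\nabla_xE_t=-\mu_t\nabla h_t$ with $1\le\mu_t\le1+\pi/4<2$. The stage with the smaller weight thus contributes at most $2C_1\varepsilon_0$ to the $x$-gradient. So, for some $\mu\in[\frac12,2]$,
$$
\|x-\mu\nabla h_{j'}(x)\|\le(1+2C_1)\varepsilon_0<1 .
$$
Lemma B.1(b) gives $h_{j'}(x)\ge n_{j'}/2$, that is, $o_{j'}(x)=1$. The coefficient of $\nabla d_{j'}$ in (B.7) is then at least $1/2>\varepsilon_0$, a contradiction. ∎

### C. The Federated Instance and the Cost of Progress

#### 1) Losses

Write $w=(z,x,y)\in\mathbb R^U\times\mathbb R^D\times\mathbb R^{mp}$. For each group $S$, draw an independent labyrinth $F_S$, and put
$$
\zeta_S=\Delta\big(\mathbf 1_S-\tfrac kU\mathbf 1\big),\qquad\psi_S(z)=1-\chi\big(4\|z-\zeta_S\|/\Delta-1\big).
$$
The centers $\zeta_S$ are at least $\sqrt2\Delta$ apart, and $\Delta/\sqrt2\le\|\zeta_S\|\le\sqrt k\Delta$. The supports of the $\psi_S$ are therefore disjoint and lie in $\{\|z\|\ge\Delta/5\}$. With $A=2\cdot10^5$, define
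$$
\mathcal L=\frac A{2\Delta}\|z\|^2+f_0(x,y)+\sum_S\psi_S(z)F_S(x,y),\qquad
\mathcal L_u=\mathcal L+A(U-k)\Big(z_u-\frac1U\sum_{u'}z_{u'}\Big).
$$
By Lemma B.3, these losses are $C$-smooth. Their average is $\mathcal L$, and $\mathcal L\ge0=\mathcal L(0)$. Also,
$$
\mathcal L_{-S}=\mathcal L-\frac A\Delta\langle\zeta_S,z\rangle,\qquad \mathcal L_{-S}(0)-\inf\mathcal L_{-S}\le\frac{Ak\Delta}2+4000\Delta. \tag{C.1}
$$
If $\|z-\zeta_S\|\ge\Delta/4$, then $\|\nabla_z\mathcal L_{-S}\|\ge A/4-8000\pi>1$. Otherwise $\psi_S(z)=1$, and (B.5) applies. Hence
$$
\|\nabla\mathcal L_{-S}(w)\|\le\varepsilon_0\ \Longrightarrow\ \|z-\zeta_S\|<\Delta/4\ \text{ and }\ d_J(y)\le2\omega_J\text{ in labyrinth }S. \tag{C.2}
$$

#### 2) Stochastic gradients

A query is *aimed at* labyrinth $S$ if $\|z-\zeta_S\|\le\Delta/2$. Each query is aimed at no more than one labyrinth. Its *position* there is $(j,\tau)$, where $j$ is the least index in $[J]$ with $d_j(y)>2\omega_j$, and $\tau=\tau_j(x)$. If there is no such index, its position is $(J+1,0)$.

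Define the truncation
$$
F^{j,i}=\sum_{1\le t<j}(\varphi_{t-1}-\varphi_t)E_t-\varphi_{j-1}\big(\beta_j+h_j^{(i)}\big).
$$
Suppose the position is $(j,\tau)$ with $j\le J$ and $\tau\le q_j$. Then $\varphi_t$ vanishes nearby for all $t\ge j$. So does $o_j$, since $h_j(x)\le17q_j<n_j/4$. Thus $F=F^{j,\tau}$ near the query.

Each query gets an independent coin with probability $\alpha$ of heads. Suppose a query to user $u$ is aimed at $S$ and has $1\le\tau\le q_j$. Let $G'$ be the gradient obtained by replacing $F_S$ with $F_S^{j,\tau-1}$ in $\mathcal L_u$. The user returns
$$
G'\ \text{ on tails},\qquad G'+\big(\nabla\mathcal L_u(w)-G'\big)/\alpha\ \text{ on heads}.
$$
All other queries receive the exact gradient. The answers are unbiased. By Lemma B.1(c), their variance is at most $C(1-\alpha)/\alpha$.

#### 3) States

A *state* of a labyrinth is a pair $(j,i)$ with $j\in[J]$ and $0\le i<q_j$, or the terminal pair $(J+1,0)$. States are ordered lexicographically. A pair $(j,i)$ with $i\ge q_j$ is read as $(j+1,0)$.

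State $(j,i)$ *exposes* the frames and displacements of all stages before $j$, together with $e_{j,1},\dots,e_{j,i}$. Its *progress* is $j-1+i/q_j$. The terminal state has progress $J$. A query at position $(j,\tau)$ *demands* state $(j,\tau)$ on heads, and state $(j,\max\{\tau-1,0\})$ on tails.

**Observation C.1.** For each state there is a rule, using only the vectors that the state exposes, which reproduces the answer to every query whose demand is at most that state.

*Proof.* The terminal state exposes everything. Consider another state $(j,i)$, and such a query at position $(j',\tau)$. Then $j'\le j$, and $j'$ can be read from $\mathcal K_1,\dots,\mathcal K_{j-1}$. If $j'<j$, the answer involves only exposed stages. If $j'=j$, then $\tau\le i+1\le q_j$, so Lemma B.1(c) determines $\tau$. The answer then involves only truncations $F^{j,i'}$ with $i'\le i$. ∎

Now fix the coins. Consider a deterministic procedure that makes at most $K$ queries, in batches of predetermined sizes. Each batch may depend on the answers to earlier batches. Every labyrinth starts in state $(1,0)$. After each batch, its state is raised to the largest demand made on it so far. Let $\Pi$ be the sum of the final progress values of the $N$ labyrinths.

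**Lemma C.1.** Suppose that, in every execution, there are at most $K_*$ pairs (batch, labyrinth) for which the batch aims a heads query at the labyrinth. Then
$$
\mathbb E\,e^{\theta\Pi}\le(CKN\Delta)^{3N\Delta}\,e^{\theta K_*/q}.
$$

*Proof.* Whenever a batch raises a state, take the first query in that batch which demands the new state. Write down its index, its labyrinth and its position. Call the resulting list the *record*. By (B.3), each labyrinth contributes at most $3\Delta$ entries, and there are $O(\Delta)$ positions. So there are at most $(CKN\Delta)^{3N\Delta}$ records.

Fix a record that occurs in some execution. It determines all states after every batch, and it determines $\Pi$. It suffices to show that its probability is at most $\exp(-\theta\Pi+\theta K_*/q)$.

Run a simulation that answers each batch by Observation C.1, using the states that the record prescribes *after* that batch. If the true execution has this record, it agrees with the simulation, by induction on the batches.

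In the simulation, each batch is a function of the vectors exposed before it. The order of exposure is fixed in advance. Given the exposed vectors, the remaining displacements are therefore independent and uniform. The unexposed part of each frame is independent of them and is uniform in the orthogonal complement of the exposed part.

Consider an entry with position $(j',\tau)$ and previous state $(j,i)$. Since it raises the state, $j'\ge j$. Put $i'=i$ if $j'=j$, and $i'=0$ otherwise. Let $a=\max\{\tau-1-i',0\}$. If the record occurs, the corresponding simulated query satisfies both of the following:

1. $d_t(y)\le2\omega_t$ for all $j\le t<j'$;
2. if $a\ge1$, condition (B.2) for lock $j'$, with $i'$ in place of $i$.

This event depends only on vectors exposed by the end of the batch. By Lemma B.2(c), Lemma B.1(e) and (B.3), its probability given the earlier exposures is at most
$$
\exp\big(-\theta(j'-j+a/q_{j'})\big).
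$$
The term $a/q_{j'}$ is omitted when $j'=J+1$. On tails, the entry increases progress by at most $j'-j+a/q_{j'}$. On heads, it adds at most a further $1/q$.

Entries of the same batch concern different labyrinths, so their events are conditionally independent. At most $K_*$ entries have heads. Multiplying the conditional bounds over the batches proves the claim. ∎

### D. Proofs of Theorems IV.2 and IV.3

#### 1) Common setup

For $\delta\in(0,1]$, put $\Delta=c_0\delta R/k$, where $c_0\le1$ is a small absolute constant. Rescale the argument and the values of the instance in Appendix C, so that its smoothness bound becomes $L$ and $\varepsilon_0$ becomes $\varepsilon/\sqrt\delta$.

By (C.1), the gap becomes at most $Ck\Delta\varepsilon^2/(\delta L)$, which is at most $\Gamma$ for small $c_0$. The variance becomes at most $C\varepsilon^2(1-\alpha)/(\delta\alpha)$. Choose $\alpha=\min\{1,C\varepsilon^2/(\delta\sigma^2)\}$, with $\alpha=1$ if $\sigma=0$. Then every realization of the instance is admissible, and
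$$
\min\{1,\alpha U\}\le\frac C{\delta Q}. \tag{D.1}
$$

Run the recovery procedures of all $N$ groups side by side, with independent coins. Each round forms one batch. Submit the $N$ outputs as a last batch, with all its coins set to heads.

By Markov's inequality, each output has gradient norm at most $\varepsilon/\sqrt\delta$ with probability at least $1-\delta$. By (C.2) and Lemma B.2(a), such an output demands the terminal state of its labyrinth. Therefore
$$
\mathbb E\Pi\ge(1-\delta)NJ. \tag{D.2}
$$
In both applications below, $K\le2N^2RQ$, because $U\le N$. By AS5, the logarithm of the first factor in Lemma C.1 is then at most $CNM$.

#### 2) Memory

Let
$$
X=\log_2\frac R{k\sqrt{\bar r+1}}\ge0,\qquad\delta=\max\Big\{\gamma^{1/3},\frac1{\log_2R}\Big\},\qquad\nu=\frac{\bar r+1}\delta .
$$
If $\delta>c_0$, then $\gamma^{1/3}>c_0$ or $R$ is bounded. If $\Delta\le\Delta_0$, then $X\le C\log_2\log_2R$. In each of these cases, (4) is trivial for large $C$.

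We may thus assume $\delta\le c_0$ and $\Delta>\Delta_0$. Then
$$
\frac\nu\Delta=\frac\gamma{c_0\delta^2}\le\frac\delta{c_0}\le1,
$$
so the construction applies.

We count only recovery queries and outputs, of which there are at most $NUr+N$, with $r\le RQ$. Take $K_*$ to be $N$ plus the sum, over recovery rounds, of the smaller of $N$ and the number of heads in that round. This depends only on the coins. By (D.1), $\mathbb EK_*\le CN\nu$.

Fix the seed and the recovery coins. Each of the $2^B$ possible stored strings defines a deterministic procedure. However the string is chosen, the actual value of $e^{\theta\Pi}$ is at most the sum of its values over these procedures. Lemma C.1 and Jensen's inequality, followed by averaging over the seed and coins, give
$$
\theta\,\mathbb E\Pi\le B\ln2+CNM+\frac{C\theta N\nu}q .
$$
Insert (D.2) and divide by $NM\ln2$:
$$
b\ge\Big(1-\delta-\frac{C\nu}{qJ}\Big)I-C .
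$$
Since $q\ge\frac12\min\{\nu,\Delta/J\}$, we have $\nu/(qJ)\le2/J+2\delta/c_0$. Also $I\le\ell\le J$. Hence $b\ge I-C\delta I-C$.

Finally, (B.4) and $\delta\ge1/\log_2R$ give $X-C\log_2\log_2R\le I\le X$. The choice of $\delta$ gives $\delta I\le\gamma^{1/3}X+1$. Together these prove (4). ∎

#### 3) Training rounds

Take $\delta=1/2$ and $\nu=\Delta$. We may assume that $\Delta$ exceeds a large constant and that $T/N+r\le RQ$, since otherwise (5) is trivial.

Fix the seed and all coins. Regard training, storage and the $N$ recoveries as one deterministic procedure, with at most $U(T+Nr)+N$ queries. A training round broadcasts a single point, so it is aimed at no more than one labyrinth. Add to the previous $K_*$ the number of training rounds that contain a head. By (D.1),
$$
\mathbb EK_*\le N+\frac{C(T+Nr)}Q .
$$
Lemma C.1, Jensen's inequality and (D.2) give
$$
\tfrac12NJ\theta\le CNM+\frac\theta q\Big(N+\frac{C(T+Nr)}Q\Big).
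$$
By (B.4), $I\ge\frac12\log_2\Delta-C\log_2\ell$. For large $\Delta$, the term $CNM$ is therefore at most $NJ\theta/4$. Since $qJ\ge\Delta/2$, we obtain
$$
1+\frac{C(T/N+r)}Q\ge\frac\Delta8=\frac{c_0R}{16k},
$$
which proves (5). ∎
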